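# When Known Interference Helps on Vector Dirty Paper with Unknown Spin and Stretch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the compound vector dirty paper channel of Kao and Sabharwal. The transmitter knows a Gaussian interference sequence, but knows only a bound on the norm of the constant matrix that carries it to the receiver. Fix a signal matrix of rank $M$ and a full-rank interference covariance of dimension $M_s$.

If $M_s\ne M$, treating interference as noise is within a constant of capacity, uniformly in the transmit power and the norm bound. If $M_s=M$, knowing the interference yields an unbounded gain, of order $\log\log\mathrm{SNR}$ at equal signal and interference powers. We determine this gain to within a constant for real channels with $M\le2$ and complex channels with $M=1$, and otherwise to within a constant and a factor of at most $M$. For rank-one channels we find the capacity to within an absolute constant for every interference covariance. The degrees of freedom follow in all dimensions.

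## I. Introduction

Coding with transmitter side information goes back to Shannon [1] and to Gel'fand and Pinsker [2]. Costa [3] showed that additive Gaussian interference costs nothing when it is known noncausally. His scheme, however, needs the interference as it arrives at the receiver. A cognitive transmitter typically knows only what the interferer sent.

Khisti, Erez, Lapidoth and Wornell [4] treated finitely many possible received sequences, and Grover and Sahai [5] treated an unknown phase. Kao and Sabharwal [6] introduced the vector model studied here, in which the interference is multiplied by an unknown matrix of bounded norm. For strong interference they bounded the degrees of freedom (DOF) by
$$M-\frac{M_s}{\lceil M_s/M\rceil+1}.\tag{1}$$
This left open whether knowledge of the interference is worth as much as half the interference-free rate, or essentially nothing.

Later work has addressed neighboring models. Rini and Shamai [7] found the approximate capacity of the scalar channel with two gains, or with finitely many widely separated gains. The aligned image sets method of Davoodi and Jafar [8] proves a collapse of DOF when the gains at different times have a bounded joint density. A matrix that is constant over the codeword violates that hypothesis.

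The main result of this paper is that, for a fixed signal matrix and interference covariance, the side information is worth more than a constant exactly when $M_s=M$. One extra dimension on either side reduces its value to a constant. When the dimensions agree, a precoder modeled on Besicovitch sets compresses the interference for every channel matrix at once.

For the converse, we extend the unknown channel coefficients to the quaternions. A small decoding set gives a plurisubharmonic function of small Monge–Ampère mass, and this function must be very negative at a point that does not depend on the encoder. Alesker's existence theorem [9] is the only deep external input.

Section II defines the model, and Section III states and proves the general bounds. Section IV treats MISO and SIMO channels with arbitrary interference covariance. Section V gives the high-SNR behavior, and Section VI summarizes.

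## II. Problem Statement

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, with $\beta=\dim_{\mathbb R}\mathbb F$ and $\kappa=\beta/2$. The channel is
$$\mathbf y[t]=\mathbf H\mathbf x[t]+\mathbf A\mathbf s[t]+\mathbf z[t].$$
The state $\mathbf s[t]\in\mathbb F^{M_s}$ and the noise $\mathbf z[t]$ are independent i.i.d. zero-mean Gaussian sequences, circularly symmetric in the complex case. Their covariances are $\mathbf Q_s\succ0$ and $\mathbf I$. The matrix $\mathbf H$ is known and has rank $M\ge1$. The average input power is at most $P$.

The encoder knows $\mathbf s^n$. The matrix $\mathbf A$ is constant over the block and has operator norm $\|\mathbf A\|\le a_{\max}\in[0,\infty]$. The capacity $C$ is the supremum of rates at which the average error probability vanishes uniformly in $\mathbf A$.

Put $I=a_{\max}^2$ and $m=\min(M,M_s)$, and define
$$R_0=\kappa(M-m)\log(1+P)+\kappa m\log\Big(1+\frac P{1+I}\Big),$$
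$$\Gamma(P,I)=\log\frac{\log(2+I)}{\log\big(2+\frac I{1+P}\big)},\qquad \Gamma(P,\infty)=0 .$$

Logarithms are base 2, and $|\cdot|$ is the Euclidean or Frobenius norm. A *standard* Gaussian has i.i.d. $\mathcal N(0,1)$ real coordinates. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $\mathbf H$ and $\mathbf Q_s$, but never on $P$, $a_{\max}$ or $n$. We take $n$ large last, so any factor independent of $n$, or polynomial in $n$, is $2^{O(n)}$.

We write $B_r$ for the closed ball of radius $r\sqrt n$ about the origin. In real dimension $D\asymp n$, its volume is $r^D$ up to a factor $2^{O(n)}$, and $B_{O(r)}$ is covered by $2^{O(n)}$ translates of $B_r$.

## III. Bounds on Capacity

**Theorem 1.** *Fix $\mathbf H$ and $\mathbf Q_s$. The following hold uniformly over $P\ge0$ and $a_{\max}\in[0,\infty]$.*

*(a) If $M_s\ne M$, then $C=R_0+O(1)$. A rate $R_0-O(1)$ is achievable without using $\mathbf s^n$ at the encoder.*

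*(b) If $M_s=M$, then*
$$R_0+\Gamma(P,I)-O(1)\le C\le R_0+\lceil\kappa M\rceil\,\Gamma(P,I)+O(1).$$
*In particular, $C=R_0+\Gamma+O(1)$ for real channels with $M\le2$ and complex channels with $M=1$.*

The proof occupies the rest of this section.

### A. Normalization

For achievability, the receiver projects onto the range of $\mathbf H$. For the converse, we restrict $\mathbf A$ to map into that range. Both $R_0$ and $\Gamma$ change by $O(1)$ when $P$ or $I$ is multiplied by a constant. It therefore suffices to treat the block channel
$$Y=X+AS+Z\in\mathbb F^{M\times n},\qquad \mathbb E|X|^2\le np^2,\quad \|A\|\le a,$$
with $S,Z$ standard, $p=\sqrt P$ and $a=a_{\max}$. For the same reason, a scheme may exceed the power constraint by a constant factor.

If $\min(p,a)<2$, then $\Gamma=O(1)$ and the interference-free capacity is $R_0+O(1)$, which gives the converse. The converse for $a=\infty$ follows by letting $a\to\infty$. In the remaining range $p\ge2$, $2\le a<\infty$, put
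$$b=\min(p,a),\qquad \delta=1/b,\qquad \rho=a/b .$$
Then
$$R_0=\beta M\log p-\beta m\log b+O(1),\qquad 2^\Gamma\asymp\frac{\log a}{\log2\rho}\asymp1+\frac{\log b}{\log 2\rho}.\tag2$$

### B. Achievability

For finite $a$, a white Gaussian input that treats $AS$ as noise achieves $R_0-O(1)$ by [10], because $A$ has at most $m$ nonzero singular values.

For $a=\infty$, only $M>M_s$ needs an argument. The encoder idles for $\lceil\sqrt n\rceil$ symbols, producing $Y'=AS'+Z'$. The receiver chooses the orthogonal projection $\Pi$ of rank $M-M_s$ that minimizes $|\Pi Y'|$. Some such projection annihilates $A$, so $|\Pi AS'|\le2|Z'|$. Hence $\|\Pi A\|=O(1)$ with probability tending to one, uniformly in $A$. Applying [10] to the later projected outputs gives $R_0-O(1)$.

Now let $M_s=M$ and divide the channel by $b$. Then $\|A\|\le\rho$ and the noise is $\delta Z$. By (2), we may assume that $g=\log b/\log2\rho$ exceeds a large constant. Put $\epsilon=(cg)^{-1/\beta}\le1/10$, with $c$ a small constant.

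*The precoder.* Choose matrices $A_1=0,A_2,\dots,A_J$ with two properties:

- $\|A_{l+1}-A_l\|\le\epsilon(1+\|A_l\|)$ for each $l$.
- Every matrix with at most one nonzero entry $\lambda$, where $|\lambda|\le M\rho$, is within $\epsilon(1+|\lambda|)$ of some $A_l$.

To do so, treat the entries in turn. Sweep a grid of relative spacing $\asymp\epsilon$ in the unit ball of $\mathbb F$ and in each of $O(\log2\rho)$ dyadic shells, and then return to zero. This takes $J=O(\epsilon^{-\beta}\log2\rho)$ steps. For small $c$ we have $J\le\frac12\log b$ and $\epsilon\ge b^{-1/2}$, so $\delta\le\epsilon2^{-J}$. Set $A_l=A_J$ for $l>J$.

Let $\mathbf s_l$ be $\mathbf s$ with each real coordinate rounded down to a multiple of $2^{-l}$. In each channel use, send
$$\mathbf x=\mathbf u-\sum_{l\ge1}A_l(\mathbf s_l-\mathbf s_{l-1}).$$
The code symbol $\mathbf u$ is independent of $\mathbf s$ and uniform on $\delta\mathbb Z^{\beta M}\cap[0,p/b]^{\beta M}$. The sum is $O(1)$, since $1+\|A_l\|\le(1+\epsilon)^l$.

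*The rate.* Let $A$ have singular values $\sigma_1\ge\dots\ge\sigma_M$. There is a matrix $A^*$ with at most one nonzero entry $\lambda$, where $|\lambda|\le M\sigma_M$, such that $A-A^*$ is singular. If $A$ is singular, take $A^*=0$. Otherwise, place the reciprocal of the largest entry of $A^{-1}$ in the transposed position.

Choose $l\le J$ with $\|A_l-A^*\|\le\epsilon(1+|\lambda|)$. Up to an additive function of $\mathbf s_l$, the effective noise $\mathbf y-\mathbf u$ equals
$$(A-A^*)(\mathbf s-\mathbf s_l)-\sum_{i>l}(A_i-A^*)(\mathbf s_i-\mathbf s_{i-1})+\delta\mathbf z .$$
Since $\|A_i-A^*\|\lesssim\epsilon(1+\sigma_M)(3/2)^{i-l}$, the last two terms have root mean square $O(\epsilon(1+\sigma_M)2^{-l})$.

In the left singular basis of $A-A^*$, the first term has coordinates $O(\sigma_i2^{-l})$, and its last coordinate is zero. Since $H(\mathbf s_l)\le\beta Ml+O(1)$, the Gaussian entropy bound gives
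$$h(\mathbf y-\mathbf u)\le\beta\sum_i\log(1+\sigma_i)+\beta\log\epsilon+O(1).$$

On the other hand, $\mathbf u+\delta\mathbf z$ has density $O((b/p)^{\beta M})$. Also, the $i$th right singular component of $\mathbf s$ can be estimated from $\mathbf y$ with root mean square error $O(\min\{1,p/(b\sigma_i)\})$. Hence
$$h(\mathbf y)=h(\mathbf y|\mathbf s)+I(\mathbf s;\mathbf y)\ge\beta M\log\frac pb+\beta\sum_i\log^+\frac{b\sigma_i}p-O(1).$$
Either every $\sigma_i\le1$, or $p=b$. In both cases,
$$I(\mathbf u;\mathbf y)\ge\beta M\log(p/b)+\log g-O(1)=R_0+\Gamma-O(1).$$

The channel from $\mathbf u$ to $\mathbf y$ is memoryless, has a finite input alphabet, and depends continuously on $A$. By compactness, a single finite output quantizer preserves this lower bound to within one bit. The compound coding theorem [11] then gives the rate.

### C. From codes to covers

**Lemma 2.** *Suppose rate $R$ is achievable when $A$ ranges over a compact set $\mathcal A$ of matrices of norm at most $a$. For large $n$ there are a closed set $F\subset\mathbb F^{M\times n}$ and a random matrix $\bar X\in B_{O(1)}$, jointly distributed with $S$, such that:*

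*(i) $\Pr(\bar X+AS\in F)\ge0.9$ for every $A\in\mathcal A/b$;*

*(ii) for $1\le r\le\sqrt n$, the set $F\cap B_r$ is covered by $(Vr^{\beta M})^n$ translates of $B_\delta$, where $V=O(2^{-R}p^{\beta M})$.*

*Proof.* Fix a finite 1-net of $\mathcal A$. By Markov's inequality, some message, with decoding set $\mathcal D$, has all of the following properties:

- Its expected energy is at most $4np^2$.
- Its error probability is at most $0.01$ at every net point.
- $\operatorname{vol}(\mathcal D\cap B_r)\le4n2^{-nR}\operatorname{vol}B_r$ for all integers $1\le r\le n$.

Condition on this message, and put $F_0=\{y:\Pr(y+Z\in\mathcal D)\ge\frac12\}$. At each net point, $\Pr(X+AS\in F_0)\ge0.98$.

Choose $r_1=O(1)$ so that each of $S$ and $Z$ lies in $B_{r_1}$ with probability at least $0.99$. The density of $Z$ is at most one, so $\operatorname{vol}(\mathcal D\cap(y+B_{r_1}))\ge\frac14$ for every $y\in F_0$.

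Let $F_1=F_0+B_{r_1}$. Taking a maximal disjoint family of the balls $y+B_{r_1}$ shows that $F_1\cap B_r$ is covered by $2^{-nR+O(n)}r^{\beta Mn}$ translates of $B_1$, for $1\le r\le n/2$. Moreover, for every $A\in\mathcal A$, with probability at least $0.9$ we have $X+AS\in F_1$, $X\in B_{20p}$ and $S\in B_{r_1}$.

If $a>p$, take $F=F_1/b$ and $\bar X=X/b$, resetting $\bar X$ to zero when $X\notin B_{20p}$.

If $a\le p$, let $\bar X$ be the coordinatewise fractional part of $X/b$, and take
$$F=(F_1\cap B_{(20+r_1)p})/b+\mathbb Z^{\beta Mn}.$$
Each covering ball has at most $2^{O(n)}r^{\beta Mn}$ lattice translates that meet $B_r$. This gives (ii). ∎

### D. Quaternionic potentials

Write the quaternions as $\mathbb H=\mathbb C+j\mathbb C$, acting on $\mathbb H^d=\mathbb R^{4d}$ from the left. For a smooth real function $u$, define
$$\mathcal Lu=\tfrac18\sum_{e\in\{1,i,j,ij\}}e^{\mathsf T}(D^2u)\,e,$$
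where $e$ denotes left multiplication. Thus $\mathcal L|y|^2=\mathrm{Id}$.

The function $u$ is *plurisubharmonic* (psh) if $\mathcal Lu\succeq0$. Equivalently, $t\mapsto u(y+t\xi)$ is subharmonic in $t\in\mathbb H=\mathbb R^4$ for all $y,\xi$.

The eigenvalues of $\mathcal Lu$ occur in equal quadruples. Let $\operatorname{MA}(u)$ be the product of one eigenvalue from each quadruple. This is the Moore determinant. By Newton's identities it is a homogeneous polynomial of degree $d$ in $D^2u$. The following statement differs from its source only by conjugation and a normalizing constant.

**Alesker's theorem** [9, Thm. 0.1.4]. *Let $\Omega\subset\mathbb H^d$ be a closed Euclidean ball and let $f\in C^\infty(\Omega)$ be positive. There is a psh function $u\in C^\infty(\Omega)$ with $\operatorname{MA}(u)=f$ and $u=0$ on $\partial\Omega$.*

By the maximum principle, such a $u$ is nonpositive. Below, $\mathbb H^d=\mathbb H^{N\times n}$ with $N$ fixed, and $\Omega=B_{6r_0}$ for a constant $r_0\ge1$.

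**Lemma 3.** *Let $K\subset\mathbb C^d\cap B_{2r_0}$ be compact and nonempty. Fix $0<\eta\le\frac12$ and $1\le\rho\le1/\eta$, independent of $n$. There is a smooth psh function $u$ on $\Omega$, zero on $\partial\Omega$, such that*
$$\int_\Omega\operatorname{MA}(u)\le2^{O(n)}\operatorname{vol}_{\mathbb C^d}(K+B_\eta),\tag3$$
*and, whenever $z$ and $\rho w$ lie in $\mathbb C^d\cap B_{r_0}$,*
$$-u(z+jw)\gtrsim n\int_{s\in\mathbb C,\ |s|\le\rho}\frac{1_K(z+sw)}{1+|s|^2}\,ds.\tag4$$

*Proof.* Put $J=\lceil\log(1/\eta)\rceil$ and $\eta_l=2^{-l}\eta$. Let $K_l=K+B_{\eta_l}$, formed in $\mathbb H^d$. Since $\mathbb C^d$ has real codimension $2d$,
$$\eta_l^{-2d}\operatorname{vol}K_l\le2^{O(n)}\operatorname{vol}_{\mathbb C^d}(K+B_\eta).$$
Choose a smooth $f>0$ such that $f>\eta_l^{-2d}$ on $K_l$ for $0\le l<J$, and $\int f\le3\sum_{l<J}\eta_l^{-2d}\operatorname{vol}K_l$. Alesker's theorem gives a function $u$ satisfying (3).

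Fix $y_0\in K$, and let $\mu_l$ be the maximum of $u$ on $y_0+B_{\eta_l}$. For $l<J$, compare $u$ on this ball with
$$g_l(y)=\mu_l-n+|y-y_0|^2/\eta_l^2 .$$
At an interior maximum of $u-g_l$, we would have $0\preceq\mathcal Lu\preceq\eta_l^{-2}\mathrm{Id}$. This contradicts $f>\eta_l^{-2d}$. Hence $u\le g_l$ throughout the ball, and $\mu_{l+1}\le\mu_l-3n/4$. Summing over $l$ gives
$$u\le-3nJ/4\quad\text{on }K_J.\tag5$$

Now let $D=\{s\in\mathbb C:|s|\le\rho,\ z+sw\in K\}$, with area $|D|$, and let $\epsilon=\eta_J/r_0$. For $t\in\mathbb H$, put
$$U(t)=\int_D\frac{ds}{\max(|t-s|,\epsilon)^2}-\frac{|D|}{9\rho^2}.$$
Since $|t|^{-2}$ is harmonic on $\mathbb R^4\setminus\{0\}$, the function $U$ is harmonic outside the closed $\epsilon$-neighborhood of $D$. It is nonpositive on $|t|=4\rho$. Everywhere, it is at most $O(\log(2\rho/\epsilon))=O(J)$.

The function $t\mapsto-u(z+tw)$ is nonnegative and superharmonic on $|t|\le4\rho$. By (5), it is at least $3nJ/4$ on the $\epsilon$-neighborhood of $D$. The minimum principle therefore gives $-u(z+tw)\ge cnU(t)$ for a constant $c>0$.

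Finally, $|j-s|^2=1+|s|^2\le2\rho^2$ on $D$. Thus $U(j)\ge\frac79\int_D(1+|s|^2)^{-1}ds$, which proves (4). ∎

The next lemma is a form of the Bedford–Taylor comparison argument [12].

**Lemma 4.** *Let $u,v$ be smooth and psh on $\Omega$, with $u=0$ on $\partial\Omega$ and $|v|\le nL$. Suppose a random point $Y$ has density at most $2^{O(n)}\operatorname{MA}(v)$ on a set $\mathcal G\subset\Omega$, and that*
$$\Pr\big(Y\in\mathcal G,\ u(Y)\le-nh\big)\ge0.1$$
*for some $h>0$. Then $\int_\Omega\operatorname{MA}(u)\ge2^{-O(n)}(h/L)^{Nn}$.*

*Proof.* We first show that $\int\operatorname{MA}(u)$ is unchanged by smooth perturbations supported in the interior of $\Omega$. Let $\mathcal M$ be the polarization of the polynomial $\operatorname{MA}$. By multilinearity and a cutoff, it suffices to show that
$$\int\mathcal M(D^2u_1,\dots,D^2u_d)=0$$
for smooth, compactly supported $u_1,\dots,u_d$.

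In Fourier variables, this integral runs over $\xi_1+\dots+\xi_d=0$, with symbol proportional to $\mathcal M(\xi_1\xi_1^{\mathsf T},\dots,\xi_d\xi_d^{\mathsf T})$. Such vectors span a proper quaternionic subspace. So $\operatorname{MA}$ vanishes on every real linear combination of the $\xi_l\xi_l^{\mathsf T}$, and the symbol is zero.

Now put $v'=\frac h{4L}(v-2nL)$, which takes values in $[-3nh/4,-nh/4]$. A smoothed maximum of $u$ and $v'$ is psh. It equals $u$ near $\partial\Omega$, and equals $v'$ near $\{u\le-nh\}$. Therefore
$$\int_\Omega\operatorname{MA}(u)\ge\Big(\frac h{4L}\Big)^d\int_{\mathcal G\cap\{u\le-nh\}}\operatorname{MA}(v)\ge2^{-O(n)}(h/L)^d.\qquad∎$$

Call a real subspace of $\mathbb H^N$ *balanced* if its orthogonal projection $\Pi$ makes $\frac14\sum_ee^{\mathsf T}\Pi e$ a multiple of the identity. If $\Pi$ has rank $k$, taking traces shows that the multiple is $k/(4N)$. The orthogonal complement of a balanced subspace is balanced. Examples are $j\mathbb C^N$ and, for $N=1$, any real line.

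**Lemma 5.** *Let $q=\Pi\Lambda$, where $\Pi$ is the projection onto a balanced subspace of dimension $k\ge1$ and $\Lambda$ is a fixed $\mathbb H$-linear automorphism. Apply $q$ columnwise. For $0<\sigma\le1$, put*
$$v(Y)=n\phi\big(\sigma^2+|qY|^2/n\big),\qquad \phi(x)=\int_1^x\tau^{-k/(2N)}d\tau .$$
*Then $v$ is psh, and $\operatorname{MA}(v)\ge2^{-O(n)}\sigma^{-kn}$ wherever $qY\in B_{O(\sigma)}$. On $\Omega$ we have $|v|\le nL$, where*
$$L\asymp\begin{cases}1,&k<2N,\\ \log(2/\sigma),&k=2N,\\ \sigma^{2-k/N},&k>2N.\end{cases}\tag6$$

*Proof.* First let $\Lambda=\mathrm{Id}$, and put $x=\sigma^2+|qY|^2/n$. Let $\Pi_Y$ be the orthogonal projection onto the quaternionic line through $qY$. Differentiation gives
$$\mathcal Lv=\frac k{4N}\phi'(x)\,\mathrm{Id}+\frac{|qY|^2}{2n}\phi''(x)\,\Pi_Y
=\frac k{4N}\phi'(x)\Big(\mathrm{Id}-\frac{x-\sigma^2}x\,\Pi_Y\Big).\tag7$$
This is positive definite. When $x=O(\sigma^2)$, its eigenvalues are $\gtrsim\sigma^{-k/N}$. For general $\Lambda$, use $\mathcal L(v\circ\Lambda)=\Lambda^{\mathsf T}(\mathcal Lv)\Lambda$. The bound (6) follows by integrating $\phi'$. ∎

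**Lemma 6.** *Let $M_s=M\pm1\ge1$. There is a matrix $\Theta^*\in\mathbb H^{M\times M_s}$ such that*
$$W=\begin{cases}i\mathbb R^M+\Theta^*\mathbb R^{M_s},&\mathbb F=\mathbb R,\\ \Theta^*\mathbb C^{M_s},&\mathbb F=\mathbb C,\end{cases}$$
*is the kernel of a map $q$ as in Lemma 5, with $N=M$ and $k=2M\mp\beta$. If this $k$ is zero, then $W=\mathbb H^M$.*

*Proof.* Let $\mathbf e_1,\dots,\mathbf e_M$ be the standard basis. For $1\le l\le M$, put
$$x_l=1-\frac{\beta(M-l)}{2M},\qquad f_l=\sqrt{x_l}\,j\mathbf e_l+\sqrt{1-x_l}\,\mathbf e_{l+1}.$$
The second term is absent for $l=M$. Let $W_+$ be the real span of $\mathbf e_1$ and all the $f_l$ and $f_li$, together with $\mathbf e_1i$ when $\beta=2$. These $2M+\beta$ vectors are orthonormal.

The subspace is balanced if the sum of $|\sum_l\xi_l\overline{y_l}|^2$ over these basis vectors $y$ is proportional to $|\xi|^2$. The cross terms from $f_l$ and $f_li$ cancel. The coefficient of $|\xi_1|^2$ is $\beta+2x_1$. For $l\ge2$, the coefficient of $|\xi_l|^2$ is $2(1-x_{l-1})+2x_l$. All of these equal $2+\beta/M$. Hence $W_+$ and $W_-=W_+^\perp$ are balanced, of dimensions $2M\pm\beta$.

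Let $\Pi$ project onto $W_\mp$. If $\beta=2$, then $W_\pm$ is invariant under right multiplication by $\mathbb C$. Take $\Lambda=\mathrm{Id}$, and let the columns of $\Theta^*$ be a complex basis of $W_\pm$.

If $\beta=1$, note that a nonzero balanced subspace spans $\mathbb H^M$ over $\mathbb H$. Choose $\Lambda$ to send the $i\mathbf e_l$ to an $\mathbb H$-basis contained in $W_\pm$. Let the columns of $\Theta^*$ complete the $i\mathbf e_l$ to a real basis of $\Lambda^{-1}W_\pm$. ∎

### E. Converse

Let $R$ be achievable, and take $\bar X,F,V$ from Lemma 2. By (2), it suffices to prove
$$V\gtrsim\delta^{-\beta m}\quad(M_s\ne M),\qquad 
V\gtrsim\delta^{-\beta M}\Big(\frac{\log2\rho}{\log a}\Big)^{\lceil\kappa M\rceil}\quad(M_s=M).\tag8$$

When $M_s\ne M$, we use only $\|A\|\le1$, so we replace $\rho$ by 1. We may also assume $|M-M_s|=1$. If $M_s>M+1$, set the extra columns of $A$ to zero. If $M>M_s+1$, keep only $M_s+1$ rows of $\bar X$ and of the matrices in $F\cap B_{O(1)}$. These changes preserve $m$, multiply $V$ by $O(1)$, and leave the probability in (i) at least $0.8$.

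**Step 1: Lifting.** Put $\eta=\delta/\rho$ and $c_0=1/24$. Let $Z_1,Z_2\in\mathbb C^{N\times n}$ be new independent standard Gaussians. In each case we specify a columnwise projection $\pi:\mathbb C^N\to\mathbb F^M$, matrices $T_t$ for $t\in\mathbb C$, a left $\mathbb H$-linear map $\ell$, offsets $z_0,w_0$, and a target parameter $\theta^*$.

*Unequal dimensions.* Take $N=M$. Let $\pi$ be the real part if $\mathbb F=\mathbb R$, and the identity if $\mathbb F=\mathbb C$. Let $T_t=\pi(t)\mathrm{Id}$. For $\theta=(\theta_0,\Theta)\in\mathbb H\times\mathbb H^{M\times M_s}$, put
$$\ell(\theta)=\theta_0\bar X+\Theta S,\quad z_0=iG+\delta Z_1,\quad w_0=\delta Z_2,\quad\theta^*=(0,\Theta^*).$$
Here $G$ is a new standard real Gaussian if $\mathbb F=\mathbb R$, and zero otherwise.

*Equal dimensions.* Take $N=\lceil\kappa M\rceil$. If $\beta M$ is even, $\pi$ identifies $\mathbb C^N$ with $\mathbb F^M$. If $\beta M$ is odd, $\pi$ also drops the last imaginary coordinate. Lift $\bar X$ and $S$ to $\tilde X$ and $\tilde S$, filling any dropped coordinate with zeros and with new standard Gaussians, respectively. Let $T_t$ multiply each complex coordinate by $t$, and any leftover real coordinate by $\operatorname{Re}t$. Then $\pi(t\tilde X)=T_t\bar X$. For $\theta=\theta_0\in\mathbb H$, put
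$$\ell(\theta)=\theta_0\tilde X/\rho,\quad z_0=c_0\tilde S,\quad w_0=(\eta/\rho)Z_2,\quad\theta^*=0 .$$

Let $\mathcal T$ be the event that all the standard Gaussian matrices above lie in $B_{O(1)}$, with the constant chosen so that $\Pr(\mathcal T)\to1$. Choose $r_0=O(1)$ so that, on $\mathcal T$, the points $z_0$, $\rho w_0$ and $\rho\ell(\theta)$ lie in $B_{r_0/3}$ whenever $|\theta|\le2|\theta^*|+2$.

**Step 2: A small set meeting many lines.** Let $\mathbf e_0$ be the unit vector in the $\theta_0$ coordinate. Let $\mathcal R$ be the set of triples $(\alpha,\gamma,s)$, with $\alpha,\gamma$ complex parameter vectors and $s\in\mathbb C$, such that
$$|\alpha|\le c_0,\quad|\gamma-\mathbf e_0/2|\le c_0,\quad\tfrac12\le|s|\le\rho,\quad|\arg s|\le30^\circ.$$
Under the measure $d\alpha\,d\gamma\,ds/(1+|s|^2)$, this set has mass $\asymp\log2\rho$.

For such a triple, $\theta=\alpha+s\gamma$ is within $3c_0|s|$ of $s\mathbf e_0/2$. Hence $|\theta_0|\ge3|s|/8$, and $t=\theta_0/\rho$ lies in
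$$\Sigma=\{t\in\mathbb C:1/(8\rho)\le|t|\le1,\ |\arg t|\le60^\circ\}.$$
The singular values of $T_t$ then lie in $[|t|/2,|t|]$. On $\mathcal T$,
$$\pi\big(z_0+sw_0+\ell(\theta)\big)\in T_t(\bar X+AS)+B_{O(\eta)}.\tag9$$
Here $A=T_t^{-1}\pi(\Theta)$ for unequal dimensions, and $A=c_0T_t^{-1}$ for equal dimensions. In both cases $A$ is determined by the triple, with $\|A\|\le16c_0\rho\le\rho$ and $\|A\|=O(1/|t|)$.

With sufficiently large implied constants, define
$$E=\bigcup_{t\in\Sigma}T_t\big(F\cap B_{O(1/|t|)}\big),\qquad 
K=\{y\in\mathbb C^d\cap B_{2r_0}:\pi y\in\overline E+B_{O(\eta)}\}.$$
By (9) and Lemma 2(i), every triple in $\mathcal R$ satisfies
$$\Pr\big(\mathcal T,\ z_0+sw_0+\ell(\alpha+s\gamma)\in K\big)\ge\tfrac12.\tag{10}$$

By Lemma 2(ii), the part of $E$ indexed by $t$ is covered by $2^{O(n)}(V|t|^{-\beta M})^n$ translates of $B_{\delta|t|}$. Since $\eta\lesssim\delta|t|$, its sum with $B_{O(\eta)}$ has volume at most $2^{O(n)}(V\delta^{\beta M})^n$.

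Replacing $\Sigma$ by a net of spacing $\eta/(16\rho)$ moves points by $O(\eta\sqrt n)$, and the size of this net is independent of $n$. The coordinates dropped by $\pi$ contribute a factor $2^{O(n)}$. The function $u$ given by Lemma 3 therefore satisfies
$$\int\operatorname{MA}(u)\le2^{O(n)}(V\delta^{\beta M})^n.\tag{11}$$

**Step 3: Removing the encoder.** On $\mathcal T$, the function
$$\Phi(\theta)=-u\big(z_0+jw_0+\ell(\theta)\big)$$
is nonnegative on the ball of radius $|\theta^*|+2$ about $\theta^*$. It is superharmonic in each quaternionic coordinate, and hence superharmonic.

For complex $\alpha,\gamma$, we have $\ell(\alpha+j\gamma)=\ell(\alpha)+j\ell(\gamma)$, with $\ell(\alpha),\ell(\gamma)\in\mathbb C^d$. The mean value inequality, followed by (4), gives
$$\Phi(\theta^*)\gtrsim\iint_{|\alpha|,|\gamma|\le1}\Phi(\alpha+j\gamma)\,d\alpha\,d\gamma
\gtrsim n\int_{\mathcal R}\frac{1_K\big(z_0+sw_0+\ell(\alpha+s\gamma)\big)}{1+|s|^2}\,d\alpha\,d\gamma\,ds.$$

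Divide the last integral by the mass of $\mathcal R$, and multiply by $1_{\mathcal T}$. The result lies in $[0,1]$, and by (10) its mean is at least $\frac12$. It is therefore at least $\frac14$ with probability at least $\frac13$. Writing $Y^*=z_0+jw_0+\ell(\theta^*)$, we obtain
$$\Pr\big(\mathcal T,\ u(Y^*)\le-nh\big)\ge\tfrac13,\qquad h\asymp\log2\rho.\tag{12}$$
Because $\theta_0^*=0$, the point $Y^*$ does not involve $\bar X$. Its law is Gaussian and does not depend on the code.

**Step 4: Comparing masses.** For unequal dimensions,
$$Y^*=iG+\Theta^*S+\delta(Z_1+jZ_2).$$
Its columns are i.i.d. Each is a fixed nondegenerate Gaussian on the subspace $W$ of Lemma 6, plus $\delta$ times a standard Gaussian. Thus $Y^*$ has density at most $2^{O(n)}\delta^{-kn}$, and $qY^*\in B_{O(\delta)}$ on $\mathcal T$.

Apply Lemma 4 with the function $v$ of Lemma 5 at $\sigma=\delta$. When $k=0$, use $v=|Y|^2$, for which $L\asymp1$. Together with (11) and (12), this gives
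$$V\delta^{\beta M}\gtrsim L^{-M}.$$

- If $M_s=M+1$, then $k=2M-\beta$ and $L\asymp1$. Hence $V\gtrsim\delta^{-\beta M}$.
- If $M_s=M-1$, then $k=2M+\beta$ and $L^{-M}\asymp\delta^\beta$. Hence $V\gtrsim\delta^{-\beta M_s}$.

For equal dimensions, $Y^*=c_0\tilde S+j(\eta/\rho)Z_2$. Let $q$ project onto $j\mathbb C^N$, so that $k=2N$, and take $\sigma=\eta/\rho$. The density of $Y^*$ is at most $2^{O(n)}\sigma^{-kn}$, and $L\asymp\log(2\rho^2b)\asymp\log a$. Lemmas 4 and 5 now give
$$V\delta^{\beta M}\gtrsim\Big(\frac{\log2\rho}{\log a}\Big)^N.$$
This proves (8), and with it Theorem 1. ∎

**Remark 1:** The dichotomy comes from (6). Equal dimensions produce the critical codimension $k=2N$, where the test function is logarithmic. A mismatch of one dimension removes the logarithm, however large $M$ is.

**Remark 2:** For real $M=M_s\ge3$ and complex $M=M_s\ge2$, we have not determined the coefficient of $\Gamma$ within $[1,\lceil\kappa M\rceil]$. We have also made no attempt to evaluate the additive constants.

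**Remark 3:** Several ingredients adapt earlier ideas. The precoder is a matrix version of the digit constructions of thin Besicovitch sets [13], [14]. Creating singularities by concentrating Monge–Ampère mass is due to Demailly [15], and the sum over scales in (5) is a Wolff potential estimate of the kind in [16]. The power in Lemma 5 parallels the subharmonicity exponent of Stein and Weiss [17]. The overall plan is modeled on the polynomial method of Dvir [18] and its $p$-adic form due to Arsovski [19].

**Remark 4:** For a fixed message, the encoder assigns an affine family $\{X+AS\}$ to each state $S$. The converse is thus a volume bound of Kakeya–Nikodym type in a dimension that grows with $n$. It neither uses nor follows from the results in dimensions three and four [20], [21].

## IV. MISO & SIMO Channels with Colored Vector State

The constants in Theorem 1 depend on $\mathbf Q_s$. Some dependence is necessary, because a nearly singular covariance imitates a smaller $M_s$. When $\mathbf H$ has rank one, the transition can be described completely.

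**Theorem 7.** *Let $\mathbf H$ have rank one, and put $\mathrm{SNR}=\|\mathbf H\|^2P$. For finite $a_{\max}$, let $I_1\ge I_2$ be the two largest eigenvalues of $a_{\max}^2\mathbf Q_s$, with $I_2=0$ if $M_s=1$. Then*
$$C=\kappa\log\Big(1+\frac{\mathrm{SNR}}{1+I_1}\Big)+\Gamma\Big(\frac{\mathrm{SNR}}{1+I_2},\frac{I_1}{1+I_2}\Big)+O(1).$$
*The implied constant is absolute. In particular, it does not depend on $M_s$, $\mathbf H$ or $\mathbf Q_s$.*

*Proof.* Beamforming and diagonalizing $\mathbf Q_s$ reduce the channel exactly to one with scalar input and output. Only dimensions one and two occur below, so all constants are absolute.

For achievability, merge all state components but the first into the noise. The resulting noise variance lies in $[1,1+I_2]$. Apply Section III-B with $M=M_s=1$ at the largest variance. A smaller variance only increases $I(\mathbf u;\mathbf y)$, and the class of channels is still compact.

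For the converse, keep two state components, and put $p=\sqrt{\mathrm{SNR}}$ and $a=\sqrt{I_1}$. As before, we may assume $p,a\ge2$. If $I_2\le1$, Theorem 1 applied to the first component suffices. Otherwise put $\sigma=\min(1,\sqrt{I_2}/b)\ge\delta$. Lemma 2 then applies to all gains $(a_1,a_2)$ with
$$|a_1/\rho|^2+|a_2/\sigma|^2\le1.$$

Use the equal-dimension lifting for $S_1$, with one additional parameter:
$$\ell(\theta_0,\theta_1)=(\theta_0\tilde X+\theta_1\sigma S_2)/\rho,\qquad\theta^*=(0,j).$$
Relation (9) holds with $a_1=c_0/\pi(t)$ and $a_2=\sigma\pi(\theta_1)/\pi(\theta_0)$. These gains are admissible, since $|a_1/\rho|$ and $|a_2/\sigma|$ are at most $16c_0=\frac23$. Steps 2 and 3 therefore give (11) and (12) for
$$Y^*=c_0\tilde S_1+j(\sigma_1S_2+\sigma_0Z_2),\qquad \sigma_1=\sigma/\rho\ \ge\ \sigma_0=\eta/\rho .$$

It remains to find a test function with $L\asymp\log(2/\sigma_1)$. For complex channels, Lemma 5 supplies one, with $k=2$ and scale $\sigma_1$.

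For real channels, write points of $\mathbb H^n$ as $z+jy$ with $z,y\in\mathbb C^n$. The density of $Y^*$ is at most $2^{O(n)}(\sigma_0\sigma_1)^{-n}$. On $\mathcal T$, the point $Y^*$ lies in
$$\mathcal G=\{z+jy\in\Omega:\ y\in B_{r\sigma_1},\ \operatorname{Im}y\in B_{r\sigma_0}\}$$
for some constant $r\ge1$. Put
$$v_1=\frac n{\sigma_1}\sqrt{\sigma_0^2+|\operatorname{Im}y|^2/n},\qquad 
v_2=(4r+2)\,n\log\frac{|y|}{2r\sigma_1\sqrt n}.$$
By Lemma 5 with $k=1$, the function $v_1$ is psh, and $\operatorname{MA}(v_1)\ge2^{-O(n)}(\sigma_0\sigma_1)^{-n}$ on $\mathcal G$. By (7) with $k=2$ and scale zero, $v_2$ is psh where $y\ne0$.

We have $v_2\le v_1-n$ for $y\in B_{r\sigma_1}$, and $v_2\ge v_1+n$ for $y\in\partial B_{4r\sigma_1}$. Let $v$ be a smoothed maximum of $v_1$ and $v_2$ for $y\in B_{4r\sigma_1}$, and let $v=v_2$ elsewhere. Then $v$ is smooth and psh, equals $v_1$ near $\mathcal G$, and satisfies $|v|\lesssim n\log(2/\sigma_1)$ on $\Omega$.

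For either field, Lemma 4 and (11) give
$$R\le\beta\log\frac pb+\log\frac{\log(2\rho/\sigma)}{\log2\rho}+O(1).$$
If $\sqrt{I_2}\le b$, then $\rho/\sigma=\sqrt{I_1/I_2}$, and the second term equals the stated $\Gamma$ up to $O(1)$. Otherwise the second term is zero, while $\Gamma\ge0$. ∎

**Remark 5:** Up to a constant, it is optimal to precode against the strongest state component and to treat all others as noise. For $1\le I_2\le I_1\le\mathrm{SNR}$, the resulting gain is $\log\log(2+I_1/I_2)+O(1)$.

## V. High-SNR Behavior

Define $\mathsf{DOF}=\lim_{P\to\infty}C/(\kappa\log P)$.

**Corollary 8.** *Fix $\mathbf H$ and $\mathbf Q_s$, and let $a_{\max}^2=P^\alpha$ with $\alpha\ge0$. Then*
$$\mathsf{DOF}=M-\min(\alpha,1)\min(M,M_s).$$
*For $a_{\max}=\infty$, $\mathsf{DOF}=(M-M_s)^+$. The gain $C-R_0$ is $\Theta(\log\log P)$ if $M_s=M$ and $0<\alpha\le1$, and is bounded otherwise.*

*Proof.* For $0<\alpha\le1$, we have $\Gamma(P,P^\alpha)=\log\log P+O_\alpha(1)$. For $\alpha=0$ or $\alpha>1$, $\Gamma$ is bounded. Substituting into Theorem 1 gives the claims. ∎

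**Remark 6:** For $\alpha\ge1$, the bound (1) is never tight. It gives $M/2$ when $M_s=M$, and $1/(M_s+1)$ when $M=1$. The true value is zero in both cases.

**Remark 7:** Corollary 3 of [6] asserts full DOF whenever the interference power grows sublinearly in $P$. The range $0<\alpha<1$ above shows that this condition is not sufficient. By Theorem 1, the correct condition is $\log(1+I)=o(\log P)$.

## VI. Summary

We determined when knowledge of the transmitted interference is useful under unknown spin and stretch, for a fixed signal matrix and interference covariance. With unequal dimensions it is worth a bounded number of bits at all powers. With equal dimensions it is worth between $\Gamma$ and $\lceil\kappa M\rceil\Gamma$ bits, up to a constant, and the exact coefficient remains open when $\lceil\kappa M\rceil>1$. It never adds a degree of freedom. For rank-one channels, two eigenvalues of the interference covariance determine the capacity to within an absolute constant.
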